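# How Many Random Attention Heads Are Enough? An Exact Universality Threshold for Frozen Queries and Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can model sequences well even when its query and key weights stay at their random initialization. Dong, Noci, Khodak and Li support this observation with a universal approximation theorem for one such layer. Their argument lets the number of heads depend on the target and the accuracy, and gives no bound on it. We show that a fixed number of heads is enough, and we determine that number. For $m$ tokens in $\mathbb R^d$ with a fixed embedding, a rotary layer with random frozen queries and keys is universal with probability one **if and only if it has at least $2(m+d-1)$ heads**, provided that $d\le 2m-2$ and the head dimension $n_h$ is at least $d+2$. With at most $2m-4$ heads the probability is zero. For all other sizes with $n_h\ge4$, we determine the threshold within a factor of four: it has order $m+d+md/n_h$.

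## 1 Introduction

Queries and keys decide where a transformer looks, so one might expect that they have to be learned. Experiments show that much survives when they are not [9, 26]. This leaves a quantitative question: how much random attention does a layer need before it can represent everything that learned attention can?

Dong et al. [9] call the model with random frozen query and key weights *Frozen-QK*. Their Theorem 5.1 states that one such attention layer, followed by an MLP, approximates all continuous causal functions on compact sets. The proof treats heads as random features and invokes a density theorem. It therefore does not say whether any layer with a given number of heads is universal.

We answer this question for sequences of $m$ tokens in $\mathbb R^d$ and heads of dimension $n_h$. Our contributions are the following.

- We prove that one draw of $\max\{2(m+d-1),\,3d,\,2md/(n_h-2)\}$ heads almost surely serves all compact domains, targets and accuracies at once. Only the MLP depends on the target (Theorem 3.1).
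- We prove that $2(m+d-1)$ cannot be lowered by one. With one head fewer, there is a positive probability that the layer cannot even copy the previous token. With at most $2m-4$ heads, universality fails almost surely (Theorem 3.2).
- We describe the approximable functions exactly. The only constraint beyond continuity and causality concerns constant prefixes, and a start token removes it.

The main tool is a codimension bound for systems of exponential sums. It shows that a random rotary head separates two prefixes through many independent equations, although all its coordinates share one attention pattern.

## 2 Models Specification

Fix $m\ge2$, $d\ge1$, an even head dimension $n_h\ge4$, and a number of heads $H$. The width is $n=Hn_h$, and we assume $n\ge d+1$. A token $x\in\mathbb R^d$ enters the residual stream as $\hat x=(x,1)$, padded with zeros. Only the first $d+1$ columns of the query, key and value weights of head $a$ then matter. We denote them by $Q_a,K_a,V_a\in\mathbb R^{n_h\times(d+1)}$.

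As in the Llama architecture of [9], we use rotary embeddings [21]. The matrix $R$ rotates the coordinate planes of $\mathbb R^{n_h}$ by angles $\theta_1,\dots,\theta_{n_h/2}$. We assume that these angles are distinct positive algebraic numbers. This covers the standard choice $\theta_i=10000^{-2(i-1)/n_h}$. At position $t\le m$, the layer computes

$$
g_a(x_{\le t})=\sum_{s\le t}\operatorname{Softmax}_s\!\Big(\tfrac1{\sqrt{n_h}}\langle R^{t-s}Q_a\hat x_t,K_a\hat x_s\rangle\Big)\hat x_s,
\qquad
h(x_{\le t})=(\hat x_t,0)+W^O[V_1g_1;\dots;V_Hg_H],
$$

where $W^O\in\mathbb R^{n\times n}$. Its output is

$$
\operatorname{MLP}(h)=W^D\big(\phi(W^Gh)\odot W^Uh\big)\in\mathbb R^p .
$$

Here $\phi$ is the SiLU activation, the hidden width of the MLP is arbitrary, and $W^D$ absorbs the unembedding. A skip connection around the MLP would add a linear function of $h$ and would change none of our results.

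**Frozen-QK.** The entries of all $Q_a,K_a$ are independent centered Gaussians of any positive variance, and are never changed. The matrices $V_a$, $W^O$ and the MLP are trainable.

**Targets.** Let $\mathcal X\subset(\mathbb R^d)^m$ be compact. A map $f=(f_1,\dots,f_m):\mathcal X\to(\mathbb R^p)^m$ is *causal* if $f_t$ depends only on $x_{\le t}$. We call it *admissible* if it is continuous and causal and

$$
f_t(x)=f_1(x)\qquad\text{whenever }x_1=\dots=x_t. \tag{2.1}
$$

An average of identical tokens is that same token. Hence every uniform limit of the layer is admissible, even if queries and keys are trained.

A draw of $(Q_a,K_a)_{a\le H}$ is *universal* if, for every compact $\mathcal X$ and every $p$, each admissible $f$ can be uniformly approximated by choosing the trainable weights.

**Positional information.** Some conventions of this kind are needed for the statement in [9] to hold. Without positional encoding, position 3 cannot distinguish $(x_1,x_2,x_3)$ from $(x_2,x_1,x_3)$. With rotary embeddings but no constant coordinate, the same failure occurs at $x_3=0$. Finally, targets that violate (2.1) need a further device, such as a start token.

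## 3 Results

**A fixed number of random heads is universal.** Define

$$
H_0(m)=\max\Big\{2(m+d-1),\ 3d,\ \frac{2md}{n_h-2}\Big\}.
$$

**Theorem 3.1 (Universality with Finitely Many Heads).** *If $H\ge H_0(m)$, then Frozen-QK is universal with probability one. The matrices $V_a$ and $W^O$ can be chosen independently of the domain, the target and the accuracy.*

*If $H\ge H_0(m+1)$, then with probability one every continuous causal function on every compact $\mathcal X$ can be uniformly approximated, after prepending any start token that begins no sequence in $\mathcal X$.*

*Both statements remain true if RMS normalization is applied to the inputs of the attention and of the MLP.*

Appendix A contains the proof. It shows that the residual stream almost surely determines the whole prefix, except for the length of a constant prefix.

**Fewer heads are not enough.** The lower bounds hold on arbitrarily small domains.

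**Theorem 3.2 (Necessary Number of Heads).** *Let $\mathcal X=B^m$, where $B\subset\mathbb R^d$ is a closed ball of positive radius.*

- *(a) If $H<2(m+d-1)$, then with positive probability Frozen-QK cannot approximate the previous-token function $f_t(x)=x_{\max(t-1,1)}$.*
- *(b) If $H\le2m-4$, then with probability one it cannot approximate $f_t(x)=(-1)^t\sum_{s\le t}\|x_s-x_t\|^2$.*
- *(c) If $H<m-1$ or $Hn_h<md$, then $f_t(x)=(x_{\max(t-j,1)})_{0\le j<m}$ cannot be approximated, even with trained queries and keys, and with or without a start token.*

All three targets are admissible. Appendix B contains the proof. Part (c) is a standard application of the Borsuk–Ulam theorem, which we include to account for the last term of $H_0$.

**The two bounds meet.**

**Corollary 3.3 (Exact Threshold).** *If $n_h\ge d+2$ and $d\le2m-2$, then Frozen-QK is universal with probability one if and only if*

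$$
H\ge2(m+d-1).
$$

*For arbitrary $m,d,n_h$ as in Section 2, the least $H$ giving probability one lies between $H_0(m)/4$ and $\lceil H_0(m)\rceil$.*

*Proof.* Under the two hypotheses, $H_0(m)=2(m+d-1)$. In general, Theorem 3.2 forces $H\ge2(m+d-1)\ge2d$ and $H\ge md/n_h$. Since $n_h\ge4$, we have $2md/(n_h-2)\le4md/n_h$. ∎

| Number of heads | Probability of universality |
|---|---|
| $H\le2m-4$ | $0$ |
| $2m-3\le H\le2m+2d-3$ | less than $1$ |
| $H\ge2m+2d-2$ | $1$ |

*Table 1: Frozen-QK when $n_h\ge d+2$ and $d\le2m-2$.*

## 4 Discussion

**Collinear prefixes set the threshold.** Suppose that two prefixes of length $m$ end in the same token and lie on one line. Each head then outputs a point of that line, so it contributes only one equation towards telling them apart. Such pairs have $d$ parameters for the last token, $d-1$ for the direction, and $2(m-1)$ for the other tokens. The total is $2m+2d-3$, one less than the threshold. Theorem 3.2 shows that all these parameters can be used to produce a collision. Theorem 3.1 shows that, in the regime of Table 1, no other configuration defeats more heads.

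**Freezing costs a factor of two in long contexts.** Hand-set rotary heads can give lag $j$ the score $L\cos((j-a)\theta_1)$; see, for example, [6, Lemma H.6]. Take $a=1,\dots,m-1$. As $L\to\infty$, the matrix of attention weights on lags $1,\dots,m-1$ tends to the identity. For large $L$, the current token and these $m-1$ heads therefore determine the sequence at position $m$. In the regime of Table 1, random heads achieve this almost surely exactly when there are at least $2(m+d-1)$ of them, since the collision behind Theorem 3.2(a) also occurs at position $m$.

**Relation to finite witness theorems.** The closest technique is the finite witness theorem of Amir et al. [1]. If an analytic family of features separates the points of a $D$-dimensional domain, it shows that $2D+1$ random members suffice. Given pairwise separation, applying it to heads yields $2md+1$ heads, because each head is credited with a single equation. Lemma A.2 credits a head with up to $\min\{d,n_h-2\}$ equations. For long contexts and wide heads, this saves a factor of about $d$ and gives the exact answer.

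## 5 Related work

**Random attention.** Zhong and Andreas [26] train only the embeddings of a random transformer. Fu et al. [11] prove mean-square rates for random ReLU attention on averages of two-token functions, with a head count that grows with the accuracy. Liu, Andoni and Hsu [16] show that a random attention-only transformer simulates narrower ones through a target-dependent embedding. Hsu and Lai [13] obtain universality through prompts. Marcotte and Bruna [18] interpolate finite datasets by composing frozen blocks in depth. Our setting has one layer and a fixed embedding, as in the theorem of [9].

**Universality and head count.** For trained attention, Yun et al. [24] prove universality of deep transformers, and Furuya, de Hoop and Peyré [12] treat causal models across context lengths. Yu et al. [23] relate head count to approximation rates for retrieval targets. They also show that one head can store a sequence when a trainable encoder gives each position its own subspace. Rajaraman, Sundaram and Tesfaye [20] count the heads that an attention-only layer needs for Boolean functions.

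**Generic injectivity.** Generic transformers are known to be injective on finite vocabularies [17, 19]. A union bound over pairs of inputs is available there, but not for continuous tokens. Composing an injective encoder with an MLP goes back to Deep Sets [25]. We take the method of counting dimensions of colliding pairs from [1, 4], and the use of the Borsuk–Ulam theorem from work on aggregation such as [8].

**Exponential sums.** The first step of Lemma A.2 uses the tropical description of a linear space [2, 5]. Systems of exponential sums can have components of unexpectedly large dimension; see Kazarnovskii [14]. Our lemma uses the rotary structure to bound the dimension of all components.

## 6 Conclusion

The universality of Frozen-QK does not require a limit of many heads. It holds almost surely from an explicit finite head count. For long contexts and wide heads, this count is exactly $2(m+d-1)$.

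**Limitations and future work.** Our results concern representation in real arithmetic. They do not bound the size of the MLP or address training. The lower bounds are proved for the fixed embedding, without normalization. We do not determine the exact threshold when $d>2m-2$, when $n_h<d+2$, or in the presence of a start token. The probabilities in the middle row of Table 1 also remain open.

# Appendix

We absorb $1/\sqrt{n_h}$ into $Q$ and index prefixes by lag. A prefix of length $t$ is $x=(x^0,\dots,x^{t-1})$, where $x^0$ is the current token. For a head $(Q,K)$, we write

$$
S(x)=\sum_{j<t}e^{\langle R^jQ\hat x^0,K\hat x^j\rangle}\hat x^j,\qquad g(x)=S(x)/Z(x),
$$

where $Z(x)>0$ is the softmax normalizer.

## A Proof of Theorem 3.1

**Theorem (restated).** *With probability one, $H\ge H_0(m)$ heads give universality with fixed $V_a,W^O$. With a start token, $H\ge H_0(m+1)$ heads give all continuous causal functions. RMS normalization may be included.*

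We use three classical facts.

**(T1) Lindemann–Weierstrass** [3, Theorem 1.4]. The exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

**(T2) Dimension of definable sets.** The real field with exponentiation is o-minimal [22]. Its definable sets, with real parameters allowed, have a dimension with the following properties [10, Chapters 3–4]:

- A finite union has the largest dimension of its members.
- Definable maps do not increase dimension.
- If a definable map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$.
- Countable definable sets have dimension at most zero, and definable sets of positive codimension are Lebesgue null.

Consequently, if $(B_\pi)_{\pi\in\mathcal P}$ is a definable family of sets of codimension at least $c$, then

$$
\operatorname{codim}\bigcup_{\pi\in\mathcal P}B_\pi\ \ge\ c-\dim\mathcal P. \tag{A.1}
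$$

All real sets whose dimension we take are definable, since only finitely many constant matrices $R^j$ occur.

**(T3) Maximum principle** [7, Chapter 1]. A closed complex analytic subset of $\mathbb C^\ell$ has countably many irreducible components, each closed. If the modulus of an entire function attains its maximum over one component, the function is constant on that component.

### A.1 One head imposes many equations

**Lemma A.1.** *Suppose $u\in\mathbb R^{n_h}$ has a nonzero component in $\gamma$ of the rotary planes. Then any at most $2\gamma$ vectors $R^ju$ with distinct $j\in\mathbb Z$ are linearly independent.*

*Proof.* It suffices to treat $2\gamma$ integers $j_1<\dots<j_{2\gamma}$. Let $\lambda_1<\dots<\lambda_{2\gamma}$ list the numbers $\pm\theta_i$ for these $\gamma$ planes. A real relation $\sum_ac_aR^{j_a}u=0$ implies $\sum_ac_ae^{\mathrm ij_a\lambda_b}=0$ for every $b$. This system has determinant

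$$
\sum_\pi\operatorname{sgn}(\pi)\exp\Big(\mathrm i\sum_aj_a\lambda_{\pi(a)}\Big).
$$

By the strict rearrangement inequality, only the identity maximizes $\sum_aj_a\lambda_{\pi(a)}$. Its term therefore survives when equal exponents are collected. All exponents are algebraic, so the determinant is nonzero by (T1). ∎

**Lemma A.2.** *Let $(j_i,z_i)\in\mathbb Z\times\mathbb R^d$, $1\le i\le N$, be distinct pairs in which each lag $j_i$ occurs at most twice. Let $c_i$ be nonzero reals, let $q\in\mathbb R^d$, and put $\rho=\dim\operatorname{span}\{\hat z_i\}$. Then the set of $(Q,K)$ satisfying*

$$
\sum_{i=1}^Nc_i\,e^{\langle R^{j_i}Q\hat q,K\hat z_i\rangle}\hat z_i=0 \tag{A.2}
$$

*has codimension at least $\min\{\rho,n_h-1\}$.*

*Proof.* Fix $Q$, and suppose $u=Q\hat q$ is nonzero in exactly $\gamma$ planes. Such $Q$ form a set of codimension $n_h-2\gamma$. Put $\ell=\min\{\rho,2\gamma-1\}$. Since $n_h-2\gamma+\ell\ge\min\{\rho,n_h-1\}$, it suffices to show that the solutions $K$ have codimension at least $\ell$. We may assume $\ell\ge1$.

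Write $\xi_i(K)=(R^{j_i}u)^\top K\hat z_i$, and extend these linear forms to complex $K$.

For each ordering of the $N$ terms, relabel them in that order. Call $i$ a *pivot* if $\hat z_i\notin\operatorname{span}(\hat z_1,\dots,\hat z_{i-1})$. There are $\rho$ pivots, and their vectors are linearly independent. Let $I$ consist of the first $\ell$ pivots. If $N\notin I$, associate to the ordering the real linear map

$$
T(K)=\big(\xi_i(K)-\xi_{i+1}(K)\big)_{i\in I}\in\mathbb R^\ell .
$$

This gives a finite collection $\mathcal T$ of linear maps.

*Step 1: there is a constant $C$ such that every complex solution $K$ satisfies $\|T(\operatorname{Re}K)\|_\infty\le C$ for some $T\in\mathcal T$.*

Order the terms so that $\operatorname{Re}\xi_i(K)$ is nonincreasing. For a pivot $i$, choose a linear functional $\varphi$, depending only on the ordering and $i$, with $\varphi(\hat z_i)=1$ and $\varphi(\hat z_l)=0$ for $l<i$. Applying it to (A.2) gives

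$$
c_ie^{\xi_i(K)}=-\sum_{l>i}c_l\varphi(\hat z_l)e^{\xi_l(K)}.
$$

Hence $i<N$ and $0\le\xi_i(\operatorname{Re}K)-\xi_{i+1}(\operatorname{Re}K)\le C$. One constant serves all of the finitely many orderings and pivots.

*Step 2: every $T\in\mathcal T$ is surjective.*

Otherwise $\sum_{i\in I}\alpha_i(\xi_i-\xi_{i+1})=0$ for some $\alpha\ne0$. Rewrite this as $\sum_i\beta_i\xi_i=0$. Then $\beta\ne0$, as one sees at the first index with $\alpha_i\ne0$. At most $\ell$ indices outside $I$ have $\beta_i\ne0$. Grouping the terms by lag gives

$$
\sum_j(R^ju)w_j^\top=0,\qquad w_j=\sum_{i:\,j_i=j}\beta_i\hat z_i .
$$

Two distinct tokens have linearly independent hats. So $w_j\ne0$ whenever lag $j$ carries a nonzero $\beta_i$.

Let $J_2$ be the set of lags carrying a nonzero $\beta_i$ with $i\notin I$, so that $|J_2|\le\ell$. Let $J_1$ consist of the other lags with $w_j\ne0$. The vectors $w_j$, $j\in J_1$, are nonzero combinations of disjoint sets of pivot vectors. They are therefore linearly independent.

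If $J_1\ne\emptyset$, choose a functional $\varphi$ that is nonzero on exactly one of these vectors. If $J_1=\emptyset$, choose any $\varphi$ that is nonzero on some $w_j$. In both cases, $\sum_j\varphi(w_j)R^ju=0$ is a nontrivial relation with at most $\ell+1\le2\gamma$ terms. This contradicts Lemma A.1.

*Step 3: slicing.*

By Step 2, a generic real subspace $E$ of dimension $\ell$ is mapped bijectively onto $\mathbb R^\ell$ by every $T\in\mathcal T$. Fix such an $E$, a basis $E_1,\dots,E_\ell$ of it, and a real matrix $K_0$. Consider the closed analytic set

$$
\mathcal A=\Big\{w\in\mathbb C^\ell:\ K_0+\sum_iw_iE_i\text{ solves (A.2)}\Big\}.
$$

By Step 1, $\operatorname{Re}w$ is bounded on $\mathcal A$. The positive function

$$
\big|\exp(w_1^2+\dots+w_\ell^2)\big|=\exp\big(\|\operatorname{Re}w\|^2-\|\operatorname{Im}w\|^2\big)
$$

therefore tends to zero at infinity in $\mathcal A$. It attains a maximum on each irreducible component, so it is constant there by (T3). Each component is thus bounded, hence compact. Applying (T3) to the coordinate functions shows that each component is a point.

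It follows that $\mathcal A$ is countable. The real solution set of (A.2) therefore meets each translate of $E$ in a countable set. Applying (T2) to the quotient map by $E$ shows that it has codimension at least $\ell$. ∎

### A.2 All prefixes are separated at once

Put $k=n_h-2$. In this subsection a head is a triple $(Q,K,V)$ with $V\in\mathbb R^{k\times(d+1)}$. A *nontrivial pair* consists of two different prefixes $x,y$, of lengths $t'\le t\le m$ for $y$ and $x$ respectively, that have the same current token $q$ and are not both constant. The pair *collides* in a head if $Vg(x)=Vg(y)$.

**Lemma A.3.** *If $H\ge H_0(m)$, then for almost every $H$-tuple of heads, no nontrivial pair collides in all of them.*

*Proof.* Call lag $j$ *shared* if $j<t'$ and $x^j=y^j$. Let $c\ge1$ be the number of shared lags. The tokens of $x$ and $y$ at other lags are *unshared*. There are between $1$ and $2(m-c)$ of them. Define:

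- $\rho\ge1$, the dimension of the linear span of the hats of the unshared tokens;
- $r\ge1$, the dimension of the affine span of all tokens of $x$ and $y$;
- $s=\min\{r,k\}$.

For a fixed pair, each head in which it collides has one of two types.

*Type I: $S(x)=S(y)$.* The shared terms cancel, so this condition depends on the pair only through $q$ and the unshared tokens with their lags. By Lemma A.2, such heads have codimension at least $\min\{\rho,k+1\}$.

There are no such heads if $\rho=1$. In that case all unshared tokens coincide, so every unshared lag carries only a token of $x$. Then $S(x)-S(y)$ has positive last coordinate.

*Type II: $S(x)\ne S(y)$ and $Vg(x)=Vg(y)$.* We claim that these heads have codimension at least $s$. Where $g(x)\ne g(y)$, the matrix $V$ must annihilate a given nonzero vector, which imposes $k$ independent linear conditions.

Where $g(x)=g(y)$, we have $S(x)-\kappa S(y)=0$ for some positive $\kappa\ne1$. For fixed $\kappa$, this is an instance of (A.2), with coefficient $1-\kappa$ on shared tokens and $1$ or $-\kappa$ on unshared ones. Its vectors span a space of dimension $r+1$, so its solutions have codimension at least $\min\{r+1,k+1\}=s+1$. By (A.1), the union over $\kappa$ has codimension at least $s$. This proves the claim.

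Now fix $t,t'$, the set of shared lags, $\rho$, $r$, and a subset $A\subset\{1,\dots,H\}$. There are finitely many choices. Let $\mathcal P$ be the set of pairs with these data. We must show that the following tuples form a null set: those for which some pair in $\mathcal P$ makes the heads in $A$ of Type I and all other heads of Type II.

We will use that the affine $r$-planes in $\mathbb R^d$ form a family of dimension $(r+1)(d-r)$.

*Case 1: $A=\emptyset$ or $\rho\ge s$.* For each pair, the tuples in question have codimension at least $sH$. A pair is specified by at most $2m-1$ tokens. If $r\le k$, then

$$
\dim\mathcal P\le(r+1)(d-r)+(2m-1)r\le r(2m+2d-3)<sH.
$$

If $r>k$, then $\dim\mathcal P\le(2m-1)d<kH=sH$. In both cases (A.1) gives a null set.

*Case 2: $A\ne\emptyset$ and $2\le\rho<s$.* Project $\mathcal P$ onto $q$ and the unshared tokens. The unshared tokens lie in an affine $(\rho-1)$-plane, so the image has dimension at most

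$$
D_1=d+\rho(d+1-\rho)+2(m-c)(\rho-1).
$$

The Type I conditions depend only on this projection and have total codimension at least $\rho|A|$. If $\rho|A|>D_1$, then (A.1) already gives a null set.

Assume therefore that $|A|\le D_1/\rho$. For each pair, the tuples in question have codimension at least

$$
\rho|A|+s(H-|A|)\ \ge\ D_1+s(H-D_1/\rho).
$$

Let $D_2$ bound the dimensions of the fibers of the projection. Then $\dim\mathcal P\le D_1+D_2$. By (A.1), it remains to check that

$$
D_1/\rho+D_2/s<H. \tag{A.3}
$$

Suppose first that $r\le k$, so $s=r\ge3$. Within a fiber, the hats of all tokens span an $(r+1)$-dimensional subspace that contains a given $\rho$-dimensional one. Such subspaces form a family of dimension $(r+1-\rho)(d-r)\le r(d-3)$. Each of the $c-1$ remaining shared tokens then has $r$ parameters. We may thus take $D_2=r(d-3)+r(c-1)$. Using $\rho\ge2$, which gives $2(1-1/\rho)\ge1$, we obtain

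$$
\begin{aligned}
\frac{D_1}\rho+\frac{D_2}s
&\le\frac d\rho+(d-1)+2(m-c)\Big(1-\frac1\rho\Big)+(d-3)+(c-1)\\
&\le2d-4+\frac d\rho+(2m-2)\Big(1-\frac1\rho\Big)\\
&\le2d-4+\max\{d,2m-2\}<H .
\end{aligned}
$$

Suppose next that $r>k$, so $s=k$. We take $D_2=(c-1)d$, and obtain

$$
\frac{D_1}\rho+\frac{D_2}s\le\frac{3d}2-1+2(m-c)+(c-1)\frac dk\le\frac{3d}2-1+(m-1)\max\Big\{2,\frac dk\Big\}.
$$

If $d/k\le2$, this is less than $2(m+d-1)\le H$. Otherwise it is less than $\frac12(3d)+\frac12(2md/k)\le H$. This proves (A.3). ∎

### A.3 From separation to approximation

By Lemma A.3 and Fubini's theorem, almost every $(Q_a,K_a)_a$ admits value matrices for which no nontrivial pair collides in all heads. The Gaussian law has a density, so this event has probability one.

Fix such value matrices, and pad each with two zero rows. Since $n-Hk=2H\ge d+1$, a permutation matrix $W^O$ can place the $Hk$ value coordinates away from the token. The residual stream is then

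$$
h=(\hat x_t,\ V_1g_1,\dots,V_Hg_H,\ 0).
$$

Two prefixes with the same $h$ are either equal, or both constant with the same token.

Let $f$ be admissible on a compact set $\mathcal X$. By causality and (2.1), the map $(x,t)\mapsto f_t(x)$ is constant on the fibers of $(x,t)\mapsto h(x_{\le t})$. The latter map is continuous on the compact space $\mathcal X\times\{1,\dots,m\}$, so it is a quotient map onto its image. Hence $f_t(x)=\tilde f(h(x_{\le t}))$ for a continuous function $\tilde f$ on this compact image.

Let every row of $W^U$ select the constant coordinate of $h$. The MLP becomes an ordinary one-hidden-layer network, whose biases come from that same coordinate. Such networks, with a continuous nonpolynomial activation, are dense in the continuous functions on any compact set [15]. They approximate $\tilde f$, which proves the first statement.

**Start token.** Suppose $x_{\rm bos}$ begins no sequence in $\mathcal X$, and let $f$ be continuous and causal. No sequence in $\{x_{\rm bos}\}\times\mathcal X$ has a constant prefix of length greater than one. So $(0,f_1,\dots,f_m)$ is admissible on this set. Apply the first statement with length $m+1$.

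**Normalization.** RMS normalization multiplies a vector $h$ by $(\epsilon+\|h\|^2/n)^{-1/2}$, where $\epsilon\ge0$. Before attention, it replaces each $\hat x$ by a positive multiple that depends definably on $x$. Lemmas A.2 and A.3 and their proofs are unchanged by this replacement.

Before the MLP, it produces a vector $\tilde h$ with $\tilde h_{d+1}>0$ and $h=\tilde h/\tilde h_{d+1}$. Let $W^U$ select $\tilde h_{d+1}$, and divide the target by this coordinate. It then suffices to show that the functions $\phi(\langle w,\tilde h\rangle)$ have dense span on compact subsets of the half-space $\tilde h_{d+1}>0$.

All derivatives of $\phi(t)=\frac t2+\frac t2\tanh\frac t2$ of positive even order are nonzero at $0$. Differentiating in $w$ at $0$ shows that the closed span contains all monomials of positive even degree. On the half-space, these span an algebra that separates points and vanishes nowhere. The Stone–Weierstrass theorem completes the proof. ∎

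## B Proof of Theorem 3.2

**Theorem (restated).** *On $B^m$, approximation of the respective targets fails (a) with positive probability if $H<2(m+d-1)$, (b) almost surely if $H\le2m-4$, and (c) for all weights if $H<m-1$ or $Hn_h<md$.*

Let $B$ have center $q^*$ and radius $3\delta$. We use collinear prefixes

$$
x^j=q+\tau_jv,\qquad y^j=q+\sigma_jv,\qquad\tau_0=\sigma_0=0.
$$

For a head $\omega=(Q,K)$, let $F$ be the attention-weighted mean of the $\tau_j$ on $x$, minus that of the $\sigma_j$ on $y$. Then $g(x)-g(y)=F\cdot(v,0)$. If $F=0$ for every head, then $h(x)=h(y)$ for all choices of the trainable weights.

### B.1 Proof of (a)

Take both prefixes of length $m$, and fix the first coordinate of $v$ to be $1$. The parameter $\eta=(q,v,\tau,\sigma)$ has $N=2m+2d-3$ free coordinates. We will find $N$ heads for which the system $F(\eta,\omega_a)=0$ has a solution with invertible Jacobian.

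Identify the first rotary plane with $\mathbb C$, so that $\langle a,b\rangle=\operatorname{Re}(\bar ab)$, and put $\zeta=e^{\mathrm i\theta_1}$. By Lemma A.1, any two of $\zeta^0,\dots,\zeta^{m-1}$ are linearly independent over $\mathbb R$.

The base point $\eta^*$ has $q=q^*$ and $v=e_1$. To define $\tau$, walk counterclockwise around the circle from $\zeta^0$. As the other points $\zeta^j$ are met, assign $\tau_j=\delta,-\delta,\delta,\dots$ in turn. Set $\sigma=2\tau$.

For $\alpha,\beta\in\mathbb C$, define

$$
M(\alpha,\beta,\tau)=\frac{\sum_j\tau_je^{\langle\zeta^j,\alpha+\tau_j\beta\rangle}}{\sum_je^{\langle\zeta^j,\alpha+\tau_j\beta\rangle}},\qquad
\Phi(\alpha,\beta,\tau,\sigma)=M(\alpha,\beta,\tau)-M(\alpha,\beta,\sigma).
$$

If $Q$ and $K$ take values in the first plane, then

$$
F(\eta,\omega)=\Phi\big(\overline{Q\hat q}\,K\hat q,\ \overline{Q\hat q}\,K(v,0),\ \tau,\ \sigma\big). \tag{B.1}
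$$

Let $\mathcal Z$ be the set of $(\alpha,\beta)$ at which $\Phi$ vanishes for the base values of $\tau,\sigma$. All derivatives below are taken at these base values.

**Lemma B.1.**

1. *At some point of $\mathcal Z$, $D_{\alpha,\beta}\Phi[\mathrm i\alpha,\mathrm i\beta]\ne0$.*
2. *At some point of $\mathcal Z$, $D_\beta\Phi\ne0$.*
3. *The gradients $\nabla_{\tau,\sigma}\Phi$ at the points of $\mathcal Z$ span $\mathbb R^{2m-2}$.*

*Proof.* We concentrate the attention on two lags. Fix $j\ne0$, and let $\zeta^l$ be the point just before $\zeta^j$ in the walk. Then $\tau_l\in\{0,-\tau_j\}$.

Let $w$ be the midpoint of the counterclockwise arc from $\zeta^l$ to $\zeta^j$. Then $\langle\zeta^l,w\rangle=\langle\zeta^j,w\rangle$, and every other lag gives a strictly smaller value. Let $w'$ be the real multiple of $\mathrm iw$ with $\langle\zeta^j-\zeta^l,w'\rangle=1$. Choose $w''$ with $\langle\zeta^l,w''\rangle=0$ and $\langle\zeta^j,w''\rangle=1$. For real $s,b$, put

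$$
\Phi_L(s,b,\tau,\sigma)=\Phi(Lw+sw',\,bw'',\,\tau,\sigma).
$$

As $L\to\infty$, the other lags have exponentially small weight. So $\Phi_L$ and its first derivatives converge locally uniformly to those of

$$
\Phi_\infty=\tau_l+(\tau_j-\tau_l)\psi(s+b\tau_j)-\sigma_l-(\sigma_j-\sigma_l)\psi(s+b\sigma_j),\qquad\psi(z)=\frac1{1+e^{-z}}.
$$

Take $\mu$ strictly between $\tau_l$ and $\tau_j$. It also lies strictly between $\sigma_l$ and $\sigma_j$. Since $\tau_j\ne\sigma_j$, there is a unique $(s,b)$ with

$$
\psi(s+b\tau_j)=P:=\frac{\mu-\tau_l}{\tau_j-\tau_l},\qquad
\psi(s+b\sigma_j)=P':=\frac{\mu-\sigma_l}{\sigma_j-\sigma_l}.
$$

This point is a zero of $\Phi_\infty$. The gradient $\nabla_{s,b}\Phi_\infty$ is a nontrivial combination of $(1,\tau_j)$ and $(1,\sigma_j)$, so it is nonzero. Thus $\Phi_\infty$ changes sign arbitrarily near this point. By the intermediate value theorem, the point is a limit of zeros $(s_L,b_L)$ of $\Phi_L$. These give points $(\alpha_L,\beta_L)\in\mathcal Z$, along which the first derivatives of $\Phi_L$ converge to those of $\Phi_\infty$.

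For parts 1 and 2, use the first step of the walk, where $l=0$. There

$$
\partial_s\Phi_\infty=\mu(P'-P)\ne0,\qquad\partial_b\Phi_\infty=\mu(\tau_j-\sigma_j)\ne0.
$$

The second relation gives part 2. The derivative $D_{\alpha,\beta}\Phi$ is uniformly bounded, because its entries are differences of covariances of bounded quantities. Moreover, $L^{-1}(\mathrm i\alpha_L,\mathrm i\beta_L)\to(\mathrm iw,0)$. Hence $L^{-1}D_{\alpha,\beta}\Phi[\mathrm i\alpha_L,\mathrm i\beta_L]$ converges to a nonzero multiple of $\partial_s\Phi_\infty$. This gives part 1.

For part 3, let $(\dot\tau,\dot\sigma)$ be orthogonal to all the gradients, and put $\dot\tau_0=\dot\sigma_0=0$. We use induction along the walk. If $\dot\tau_l=\dot\sigma_l=0$, passing to the limit gives, for every $\mu$ as above,

$$
\dot\tau_j\,P\big(1+b(\tau_j-\mu)\big)=\dot\sigma_j\,P'\big(1+b(\sigma_j-\mu)\big).
$$

Let $\mu\to\tau_j$. Then $P\to1$, while $P'$ tends to $1/2$ or $3/4$. Since

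$$
b(\tau_j-\sigma_j)=\log\frac P{1-P}-\log\frac{P'}{1-P'},
$$

the number $|b|$ grows like a constant multiple of $\log(1/|\tau_j-\mu|)$. The coefficient of $\dot\tau_j$ therefore tends to $1$, and that of $\dot\sigma_j$ is unbounded. Hence $\dot\sigma_j=0$, and then $\dot\tau_j=0$. ∎

We claim that the vectors $\nabla_\eta F(\eta^*,\omega)$, over all heads with $F(\eta^*,\omega)=0$, span $\mathbb R^N$. Let $(\dot q,\dot v,\dot\tau,\dot\sigma)$ be orthogonal to all of them, where $\dot v$ has first coordinate zero.

For any $(\alpha,\beta)\in\mathcal Z$, take $Q,K$ with values in the first plane such that $Q\hat q=1$, $K\hat q=\alpha$ and $K(v,0)=\beta$. Write $\chi=\overline{Q(\dot q,0)}$. Differentiating (B.1) gives

$$
D_{\alpha,\beta}\Phi\big[\chi\alpha+K(\dot q,0),\ \chi\beta+K(\dot v,0)\big]+D_{\tau,\sigma}\Phi[\dot\tau,\dot\sigma]=0.
$$

If $\dot q\ne0$, then $\hat q$ and $(\dot q,0)$ are independent. We can then take $\chi=0$ and $\chi=\mathrm i$ with the same $K$. Subtracting the two identities contradicts part 1 of the lemma. So $\dot q=0$.

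If $\dot v\ne0$, then $\hat q$, $(v,0)$ and $(\dot v,0)$ are independent. The value $K(\dot v,0)$ is then arbitrary, which contradicts part 2. So $\dot v=0$. Part 3 now gives $\dot\tau=\dot\sigma=0$, proving the claim.

Choose $N$ heads whose gradients form a basis. By the implicit function theorem, every $N$-tuple in an open neighborhood of these heads, in the full space of query and key weights, has a common zero $\eta$ near $\eta^*$. After shrinking the neighborhood, all tokens lie in $B$ and $|\tau_1-\sigma_1|\ge\delta/2$.

For $H\le N$, the projection of this neighborhood onto the first $H$ heads is open, so it has positive Gaussian probability. On this event, two sequences have the same output at position $m$, although their previous tokens are at least $\delta/2$ apart. The uniform error is at least $\delta/4$. ∎

### B.2 Proof of (b)

Fix $q=q^*$ and $v=e_1$. Let $x$ have length $m$ and $y$ length $m-1$. Then $F$ is a function of $(\tau,\sigma)\in\mathbb R^{2m-3}$ that vanishes at the origin. Put $X_j=e^{\langle R^jQ\hat q,K\hat q\rangle}$ and $Z_t=X_0+\dots+X_{t-1}$. The gradient of $F$ at the origin is

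$$
G(\omega)=\Big((X_j/Z_m)_{1\le j\le m-1},\ (-X_j/Z_{m-1})_{1\le j\le m-2}\Big).
$$

We show that the coordinates of $G$ are linearly independent functions of $\omega$. A linear relation among them would give $Z_{m-1}\Lambda=Z_m\Lambda'$, where $\Lambda,\Lambda'$ are linear forms in $X_1,\dots,X_{m-1}$.

Restrict to heads with values in the first plane and $Q\hat q=1$. Then $X_j=e^{\langle\zeta^j,\alpha\rangle}$, with $\alpha\in\mathbb C$ arbitrary. By (T1), the powers of $\zeta$ are linearly independent over $\mathbb Q$. Distinct monomials in the $X_j$ are thus exponentials of distinct linear forms, and so are linearly independent. The relation is therefore an identity of polynomials. Comparing coefficients of $X_0$ gives $\Lambda=\Lambda'$. Then $X_{m-1}\Lambda=0$, so both forms vanish.

A nonzero real analytic function vanishes only on a null set. Hence $G(\omega)$ lies in any given proper subspace with probability zero. By induction, $G(\omega_1),\dots,G(\omega_H)$ are almost surely linearly independent.

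Near the origin, the common zero set of the $H$ functions $F$ is then a manifold of dimension $2m-3-H\ge1$. It contains a point $(\tau,\sigma)\ne0$ whose tokens all lie in $B$. The two corresponding prefixes have the same residual stream. Their target values $(-1)^m\|\tau\|^2$ and $(-1)^{m-1}\|\sigma\|^2$ differ, so the target cannot be approximated. ∎

### B.3 Proof of (c)

The Borsuk–Ulam theorem says that a continuous map from a sphere in $\mathbb R^D$ to $\mathbb R^{D'}$, with $D'<D$, takes equal values at two antipodal points. Fix any weights.

If $n<md$, apply the theorem to $h$ at the last position, on the sphere of radius $\delta$ about $(q^*,\dots,q^*)$ in $\mathbb R^{md}$.

If $H<m-1$, take $q=q^*$ and a unit vector $v$. If there is a start token, choose $v$ so that the line $q+\mathbb Rv$ contains it. Every $g_a$ is then described by one real number. Apply the theorem to these $H$ numbers on the sphere $\|\tau\|=\delta$ in $\mathbb R^{m-1}$.

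In both cases, two sequences at distance $2\delta$ have the same output at the last position. The target there lists the entire sequence, so the uniform error is at least $\delta$, whatever the weights. ∎
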